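# When a Rolling Horizon Suffices: An Exact Criterion and the Optimal Rate for Multi-Period Problems with Finitely Many Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for undiscounted rolling-horizon methods usually require that every decision can be undone at bounded cost. We determine what is possible without this requirement. We consider problems with bounded period costs whose periods follow one another according to a calendar graph with finitely many nodes. The states fall into $K$ regimes, which alone determine whether a transition is feasible. Changes of regime may be irreversible, and the period problems may be nonconvex or mixed-integer.

We prove a dichotomy. Either every deterministic algorithm with a forecast sublinear in the elapsed time becomes infeasible or loses a linear amount on some instances, or a safeguarded rolling horizon of length $\mu$ is within $O(T\mu^{-1/d})$ of the optimum on every $T$-period instance, where $d=\max\{K-1,1\}$. A condition on finite windows characterizes the second case, and the exponent is optimal for every $K$. If period costs are also bounded away from zero, a forecast of length $\mu$ comes within $O(\mu^{-1/(K+1)})$ of any competitive ratio attainable with a sublinear forecast. For finite models with positive rational costs, the best ratio can be computed to any precision, although it is undecidable whether it equals one.

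**Keywords.** Time decomposition, Rolling horizon, Irreversible decisions, Competitive analysis, Maintenance planning

## 1. Introduction

A rolling-horizon method optimizes over a limited window, fixes the first decisions and moves the window forward. Two basic questions arise. For which problems can such a method be nearly optimal, and how long must the window be?

Most existing answers are sufficient conditions. Bean and Smith (1984) obtain planning horizons from discounting, and Chand et al. (2002) survey results for particular models. Grüne (2013) uses controllability and turnpike properties. Lin et al. (2020) reach a competitive ratio of $1+O(1/\mu)$ with a forecast of length $\mu$, under growth and triangle-type conditions on the costs.

Our starting point is the general framework of Glomb et al. (2022). They show that the classical rolling horizon can be arbitrarily bad, and they repair it with safeguarding constraints. Their Assumption (A5) bounds the ratio between the values of a window under the worst and the best start state. If every end state can be reached from every start state at bounded cost, and period costs are bounded away from zero, they obtain a gap of order $1/\mu$.

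This excludes decisions with lasting consequences, such as closing a plant, choosing a technology or letting a certificate lapse. Example 2 of Glomb et al. shows how such a decision can mislead a rolling horizon. Yet many problems with irreversible decisions can be planned well.

Automata theory supplies related results. For games with $\omega$-regular winning conditions, Holtmann et al. (2012) and Klein and Zimmermann (2016) show that bounded lookahead is as strong as unbounded lookahead. This covers feasibility, but not the comparison of accumulated costs with the optimum. Aminof et al. (2010) and Filiot et al. (2017) study when the choices in a weighted automaton can be made online with zero or bounded regret. Colcombet and Daviaud (2016) approximate the set of normalized products of min-plus matrices, in order to compare automata offline. These works do not determine the forecast needed for a given optimality gap.

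The contribution of this paper has three parts. All concern models with $K$ regimes, bounded period costs and a calendar with $N$ nodes.

1. We give a condition that is necessary and sufficient for near-optimal planning with a sublinear forecast. Whenever it holds, one safeguarded algorithm loses $O(\mu^{-1/d})$ per period, where $d=\max\{K-1,1\}$ (Theorem 1). Beyond the current window, the algorithm needs only a finite table that depends on the model.
2. The exponent is optimal (Theorem 2 and Remark 2). For $K\ge2$, the worst-case forecast needed for a loss of $\varepsilon$ per period is therefore of order $\varepsilon^{-(K-1)}$.
3. When near-optimality is impossible, a forecast of order $\varepsilon^{-(K+1)}$ still reproduces the guarantee of any sublinear forecast up to $\varepsilon$ per period (Theorem 3). For finite models, this makes the best competitive ratio computable to any precision (Theorem 4).

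The constants depend on $K$ and $N$, but not on the number of states or the size of the period problems. They grow at least exponentially with $K$ in our proofs.

Running an algorithm on a pumped input is a known device (Klein and Zimmermann, 2016; Chang and Pettie, 2019). Approximate rescaling of min-plus products underlies the work of Colcombet and Daviaud, and our lower bound uses nested blocks in the spirit of Simon (1990). The new tools are two stretching lemmas with explicit error exponents, the first of which gives the optimal rate.

Section 2 introduces the framework and proves the criterion. Section 3 establishes the lower bound on a maintenance problem. Section 4 treats models that cannot be planned near-optimally, and Section 5 concludes.

## 2. A rolling-horizon framework for problems with irreversible decisions

As in Glomb et al. (2022), a period problem $P$ has a start state $\xi$, interior variables $x$ and an end state $\vartheta$. We only need its optimal value for fixed states,
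$$z_P(\xi,\vartheta)=\min\{f(x): g(\xi,x,\vartheta)\le0\},$$
which is $\infty$ if the problem is infeasible. The variables may be continuous or integer. The states belong to an arbitrary set $\Xi$, partitioned into $K$ nonempty *regimes*. We make four assumptions throughout.

**(R1)** Whether $z_P(\xi,\vartheta)$ is finite depends only on $P$ and on the regimes of $\xi$ and $\vartheta$.

**(R2)** All finite values $z_P(\xi,\vartheta)$ lie in $[0,1]$.

A problem with $K$ states satisfies (R1) with one state per regime. For a common state set, the recoverability condition (11) of Glomb et al. gives the case $K=1$, after merging $m+1$ periods into one and rescaling costs. We do not require that every state has a feasible continuation.

**(R3)** The possible period problems are the arcs of a directed multigraph with $N$ nodes and possibly infinitely many arcs, called the *calendar*. A *sequence* is a finite walk in it. The *instances* are all sequences from a node $c_0$, and the first state must lie in a regime from a given nonempty set $X_0$.

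For $N=1$, each period is an arbitrary element of an uncertainty set. Larger calendars describe weekly patterns or limits on consecutive disruptions.

**(R4)** Feasible multi-period problems attain their optimum when the start and end states are fixed or restricted to regimes.

These data form a *model*. The letter $C$ denotes computable constants that depend only on $K$ and $N$ and may change from line to line.

A solution of a sequence $w$ of length $|w|$ is a list of $|w|+1$ states. Its cost is the sum of the period values. Let $z_w(i,j)$ be the least cost of a solution from regime $i$ to regime $j$, and write $i\to_w j$ if it is finite. For the empty sequence, this value is $0$ if $i=j$ and $\infty$ otherwise. For a set $X$ of regimes, put
$$z_w(X,j)=\min_{i\in X}z_w(i,j),\qquad z_w(X)=\min_j z_w(X,j),\qquad Xw=\{j:z_w(X,j)<\infty\}.$$
We denote the length of an instance by $T$ and its optimal value by $z^*$.

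**Observation 1.** *For consecutive sequences $v,w$, let $m=\min_j\{z_v(i,j)+z_w(j,k)\}$. Then*
$$m\le z_{vw}(i,k)\le m+1. \tag{1}$$
*In particular, $(Xv)w=X(vw)$. If $i\to_v j\to_w k$, then also*
$$z_{vw}(i,k)\le\min\{z_v(i,j)+|w|,\ |v|+z_w(j,k)\}. \tag{2}$$

*Proof.* Splitting a solution gives the lower bound. By (R1), two solutions that meet in the same regime can be joined by changing the boundary state of either one. This affects one period, whose cost remains in $[0,1]$. □

Let $\nu:\mathbb N_0\to\mathbb N$ be nondecreasing. An *algorithm with forecast $\nu$* chooses the end state of period $t$ as a function of periods $0,\dots,t+\nu(t)-1$, or of the whole instance if it is shorter. The first start state is chosen with the information available for $t=0$. The algorithm must return a feasible solution of every feasible instance. It may depend on the model, and it is deterministic unless stated otherwise. The forecast is *sublinear* if $\nu(t)/t\to0$. Every constant forecast $\mu$ is sublinear.

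**Definition 1.** Let $c$ be a node and let $Y,X$ be sets of regimes. The triple $(c,Y,X)$ is *safe* if, for every $\varepsilon>0$, there are a constant $\beta$ and an algorithm with sublinear forecast that does the following. On every sequence $v$ from $c$ with $Xv\ne\emptyset$, it returns a solution that starts in $Y$ and costs at most
$$z_v(X)+\varepsilon|v|+\beta .$$
The model is *plannable* if $(c_0,X_0,X_0)$ is safe.

Even in a plannable model, optimizing each window with a free end state can fail.

**Example 1.** A plant is open or closed, and it starts open. There are three period types. An idle period costs $1$. A demand period costs $0$ if the plant is open and $1$ otherwise. An offer period costs $1$, unless the open plant is closed permanently in it, in which case it costs $0$. No other change of state is possible.

Staying open is always within $1$ of the optimum. However, if a window consists of an offer followed by idle periods, its optimal solution closes the plant. One unit is then lost in every later demand period. A bound on the cost of the current window does not prevent this.

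We therefore safeguard the end state. A *table* $\mathcal G$ is a set of triples $(c,Y,X)$, so it has at most $N4^K$ entries. Let $\lambda\ge1$ be an integer and let $e:\mathbb N_0\to[0,\infty)$ be nondecreasing.

**(S)** The table contains $(c_0,X_0,X_0)$, and every $(c,Y,X)\in\mathcal G$ has two properties.

- **(S1)** Every sequence $w$ from $c$ satisfies $z_w(Y)\le z_w(X)+e(|w|)$.
- **(S2)** Let $wb$ be a sequence from $c$ to $c'$ with $|w|\ge1$, $|b|=\lambda$ and $Xwb\neq\emptyset$. Then some regime $j$ satisfies
$$(c',\{j\}b,Xwb)\in\mathcal G\qquad\text{and}\qquad z_w(Y,j)\le z_{wb}(X)+e(|w|).$$

Here $Y$ contains the regimes that the planner can still reach, and $X$ those that any solution could have reached. Like (A5), the condition compares window values under different starts. It asks for this comparison only in situations that the planner can maintain.

---

**Algorithm 1** Rolling horizon with safeguarded end states

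**Input:** A table $\mathcal G$, a buffer length $\lambda$ and a forecast $\mu>2\lambda$.

Write the instance as $w_1b_1\cdots w_nb_nw_{n+1}$, where $|w_k|=\mu-2\lambda$ and $|b_k|=\lambda$ for $k\le n$, and $|w_{n+1}|<\mu-\lambda$. Let $b_0$ be empty. The first start state is free within $X_0$.

1. For $k=1,\dots,n$:
   - Put $X_k=X_{k-1}w_kb_k$, and let $c_k$ be the last node of $b_k$.
   - Solve $b_{k-1}w_k$ from the current state, requiring that the end regime $j_k$ satisfies $(c_k,\{j_k\}b_k,X_k)\in\mathcal G$. Fix this solution.
2. Solve $b_nw_{n+1}$ from the current state with a free end state, and fix this solution.

---

Each iteration inspects at most $\mu$ periods, and these also reveal whether it is the last one. Thus the algorithm has forecast $\mu$ and does not need to know $T$.

**Lemma 1.** *Under (S), Algorithm 1 solves every feasible instance at cost at most*
$$z^*+4T\,\frac{\lambda+e(\mu)}{\mu}.$$

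*Proof.* Put $Y_0=X_0$ and $Y_k=\{j_k\}b_k$. Inductively, $(c_{k-1},Y_{k-1},X_{k-1})\in\mathcal G$. Every state in a regime of $Y_{k-1}$ can be reached at the end of $b_{k-1}$ at cost at most $\lambda$. By (S2), iteration $k$ is feasible and costs at most
$$\lambda+z_{w_kb_k}(X_{k-1})+e(\mu).$$
By (S1), the last step costs at most $\lambda+z_{w_{n+1}}(X_n)+e(\mu)$.

An optimal solution lies in $X_k$ after $b_k$. Hence the $n+1$ optimal values in these bounds sum to at most $z^*$. If $n=0$, the algorithm is exact. Otherwise $n+1\le2T/(\mu-\lambda)\le4T/\mu$. □

The main task is to show that (S) is also necessary, with a universal function $e$. For this we construct long sequences that behave like magnified copies of a given window.

**Definition 2.** Let $R\in\mathbb N$ and $E\ge0$. A sequence $w'$ is an *$(R,E)$-stretch* of $w$ if it has the same first and last node, the relations $\to_{w'}$ and $\to_w$ agree, and
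$$R(|w|-E)\le|w'|\le R|w|,\qquad z_{w'}(i,j)\le R\,(z_w(i,j)+E)\quad\text{for all }i,j.$$

Repeating parts of a window may create new cheap solutions. The next lemma controls this effect. Let $w[s,t)$ consist of periods $s,\dots,t-1$ of $w$. Given values $u_0(i)\in[0,\infty]$, define
$$u_t(j)=\min_i\{u_0(i)+z_{w[0,t)}(i,j)\}.$$
The *gaps* at time $t$ are the differences between neighbours in the sorted list of the finite values $u_t(j)$. Ties give gaps of size zero. There are at most $K-1$ gaps.

**Lemma 2.** *Let $d\in\{1,\dots,K\}$ and $q\ge1$, and let $w$ have length $1\le L\le q^d$. Suppose that, at every time, at most $d$ gaps have size at most $q^d$. Then, for every $R$, there is an $(R,E)$-stretch $w'$ of $w$ with $E=Cq^{d-1}$ and*
$$z_{w'}(i,j)\ge R\,(u_L(j)-u_0(i)-E)\qquad\text{whenever }u_0(i)<\infty. \tag{3}$$

*Proof.* For $v=w[s,t)$, Observation 1 gives
$$u_t(j)\ge\min_i\{u_s(i)+z_v(i,j)\}, \tag{4}$$
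$$u_t(j)\le u_s(i)+\min\{z_v(i,j)+1,\ t-s\}\qquad\text{if }i\to_v j. \tag{5}$$
If $q<2K$, take $w'=w$ and $E=2Kq^{d-1}\ge L$. Then (3) follows from (5). From now on, let $q\ge2K$.

*Step 1: Types.* We group the regimes with finite $u_t$ into *clusters*, numbered by increasing value.

If all gaps at time $t$ exceed $1$, we say that $t$ has *scale* $0$, and the clusters are singletons.

Otherwise, at most $d-1$ gaps lie in $(1,q^d]$. Hence some interval $(q^{k-1},q^k]$ with $1\le k\le d$ contains no gap. The least such $k$ is the scale of $t$. We form the clusters by cutting at the gaps larger than $q^k$. Each cluster then has diameter at most $Kq^{k-1}\le q^k/2$.

For every pair $i\to_w j$, fix an optimal solution. The *type* of time $t$ consists of:

- its calendar node and the relation $\to_{w[0,t)}$;
- the regimes of the fixed solutions at time $t$;
- its scale and its ordered list of clusters.

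The number $M$ of possible types is bounded in terms of $K$ and $N$.

Call a pair $s\le t$ *admissible* if the two times have the same type and one of the following holds. Either their scale is $k\ge1$ and $t-s\le q^k/2$, or all times in $[s,t]$ have scale $0$.

*Step 2: No move to a higher cluster.* Let $s<t$ be admissible and $v=w[s,t)$. We claim that, if $u_s(i)<\infty$ and $i\to_v j$, the cluster number of $j$ is at most that of $i$.

First consider any two times $s<t$ and a number $g$ with two properties. Distinct clusters are more than $g$ apart at both times, and the clusters at time $s$ have diameter at most $g-(t-s)$. Let $\alpha_m$ be the least value in cluster $m$ at time $s$.

The intervals $I_m=[\alpha_m,\alpha_m+g]$ are disjoint. By (4) and (5), they contain all finite values at time $t$. Each interval meets at most one cluster of time $t$, so the number of clusters cannot increase. If it stays the same, cluster $m$ of time $t$ lies in $I_m$. For $i$ in cluster $m$ and $i\to_v j$, inequality (5) gives $u_t(j)\le\alpha_m+g$. Hence $j$ lies in one of the first $m$ clusters.

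For an admissible pair of scale $k\ge1$, apply this with $g=q^k$. For scale $0$, apply it to each single period with $g=1$. The number of clusters never increases and is equal at $s$ and $t$, so it is constant. The claim follows in both cases.

*Step 3: Repeating an admissible piece.* Let $\delta=Kq^{k-1}$ for scale $k\ge1$, and let $\delta=0$ for scale $0$. The $R$-fold repetition $v^R$ is a sequence, since $v$ is a closed walk.

Consider a solution of $v^R$ with regimes $i_0,\dots,i_R$ at the boundaries of the copies, where $u_s(i_0)<\infty$. The clusters at $s$ and $t$ coincide. By Step 2, all these regimes belong to clusters, and their cluster numbers do not increase. By (5), copy $n$ costs at least
$$u_t(i_n)-u_s(i_{n-1})-1\ \ge\ u_t(i_R)-u_s(i_0)-2\delta-1.$$
The solution therefore costs at least
$$R\,(u_t(i_R)-u_s(i_0)-2\delta-1). \tag{6}$$
A single period $t$ that is not repeated, and leads from $i$ to $j$ with $u_t(i)<\infty$, costs at least
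$$0\ge R\,(u_{t+1}(j)-u_t(i)-1). \tag{7}$$

*Step 4: Construction.* We build $w'$ in rounds, starting with $s=0$. Let $t\le L$ be the last time for which $s\le t$ is admissible, possibly $t=s$. Append $w[s,t)^R$. If $t=L$, stop. Otherwise append period $t$ once and start the next round at $t+1$.

Let $E'$ be the sum of $2\delta+2$ over all rounds. Adding (6) and (7) proves (3) with error $E'$.

Since $\to_{w[0,s)}$ equals $\to_{w[0,t)}$ in each round, the repetitions leave the relation of the prefix unchanged. At most one period per round is not repeated, which gives the length bounds. Each fixed optimal solution has the same regime at $s$ and $t$, so its part can be repeated at an extra cost of at most $1$ per copy. Thus $w'$ is an $(R,E')$-stretch.

*Step 5: Counting rounds.* By the choice of $t$, two rounds that start with the same type of scale $k\ge1$ start more than $q^k/2$ apart. Each such type therefore starts at most $1+2L/q^k\le3q^{d-k}$ rounds. These rounds contribute at most $Cq^{d-1}$ to $E'$. In total, at most $3Mq^{d-1}$ rounds have positive scale.

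Consecutive rounds of scale $0$ lie in one interval of times of scale $0$. By the choice of $t$, they start with distinct types. Hence there are at most $M(1+3Mq^{d-1})$ rounds of scale $0$, and each contributes $2$. It follows that $E'\le Cq^{d-1}$. □

We can now prove the main result.

**Theorem 1.** *Assume (R1)–(R4), and let $d=\max\{K-1,1\}$. The following statements are equivalent.*

*(a) The model is plannable.*

*(b) Condition (S) holds for some table, some $\lambda$ and some function $e$ with $e(L)/L\to0$.*

*(c) With the table of safe triples, $\lambda=N2^{K^2}$ and any $\mu>2\lambda$, Algorithm 1 solves every feasible instance at cost at most*
$$z^*+C\,T\mu^{-1/d}.$$

*If all period values are at least $\kappa>0$, the bound in (c) is at most $(1+C\mu^{-1/d}/\kappa)\,z^*$.*

*Proof.* Statement (c) implies (a), and so does (b) by Lemma 1. Assume (a). We show that the safe triples satisfy (S) with $\lambda=N2^{K^2}$, $e(0)=0$ and $e(L)=CL^{1-1/d}$ for $L\ge1$. This proves (b), and (c) then follows from Lemma 1.

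Let $(c,Y,X)$ be safe. If $X\ne\emptyset$, then $Y\ne\emptyset$, which gives (S1) for the empty sequence. Condition (S1) is also trivial if $Xw=\emptyset$.

We treat the remaining cases of (S1) and (S2) together. Let $wb$ lead from $c$ to $c'$, where $L=|w|\ge1$, $|b|\in\{0,\lambda\}$ and $Xwb\ne\emptyset$. Fix $\varepsilon>0$. Let $B$ be an algorithm as in Definition 1, with forecast $\nu$ and constant $\beta$.

Apply Lemma 2 with $q=L^{1/d}$, taking $u_0=0$ on $Y$ and $u_0=\infty$ elsewhere. For every $R$, we obtain an $(R,E)$-stretch $w'$ with $E=CL^{1-1/d}$ and
$$z_{w'}(Y,j)\ge R\,(z_w(Y,j)-E)\qquad\text{for all }j. \tag{8}$$

If $b$ is empty, let $b'$ be empty. Otherwise, two of the $\lambda+1$ prefixes of $b$ have the same last node and the same relation. Repeating the part between them gives a sequence $b'$ with the same first node, last node and relation as $b$, and with
$$\nu(RL)\le|b'|\le\nu(RL)+\lambda .$$
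In both cases, Definition 2 and (2) give
$$z_{w'b'}(X)\le R\,(z_{wb}(X)+E)+|b'|. \tag{9}$$

Run $B$ on $w'b'$, and let $j$ be its regime at the end of $w'$. Its cost is at least $z_{w'}(Y,j)$. Combining its guarantee with (8) and (9), we obtain
$$z_w(Y,j)\le z_{wb}(X)+2E+\varepsilon L+\frac{(1+\varepsilon)|b'|+\beta}{R}.$$
Since $\nu$ is sublinear, we can fix $R$ so that the last term is at most $\varepsilon$.

The regime $j$ may depend on $\varepsilon$, but some regime occurs for arbitrarily small $\varepsilon$. This regime satisfies
$$z_w(Y,j)\le z_{wb}(X)+2E .$$
This proves (S1) and the inequality in (S2).

It remains to show that $(c',\{j\}b,Xwb)$ is safe when $|b|=\lambda$. Take one of the arbitrarily small values of $\varepsilon$ that produce $j$, together with its $B$, $w'$ and $b'$. Put $p=|w'b'|$. Given a sequence $v$ from $c'$ with $Xwbv\neq\emptyset$, run $B$ on $w'b'v$ and return the part of its solution that belongs to $v$. This algorithm has the sublinear forecast $t\mapsto\nu(p+t)$.

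Because $|b'|\ge\nu(RL)$, the decisions of $B$ on $w'$ do not depend on $v$. So $B$ again passes through $j$, and the returned solution starts in $\{j\}b'=\{j\}b$. By (2), its cost is at most
$$z_{w'b'v}(X)+\varepsilon(p+|v|)+\beta\ \le\ z_v(Xwb)+\varepsilon|v|+\big((1+\varepsilon)p+\beta\big).$$
The last term does not depend on $v$. Hence the triple is safe.

The final assertion follows from $z^*\ge\kappa T$. □

**Remark 1.** The proof of Lemma 1 uses (S) only for sequences of length at most $\mu$, with the single error bound $e(\mu)$. If there are finitely many states and period problems, with rational values, a table with the least such bound can be found by enumeration. Moreover, a block may be reoptimized after each period, as in Algorithm 3 of Glomb et al. The guarantee is preserved as long as the end regime of the block is kept and its cost does not increase.

Thus, if any method with a sublinear forecast can make the loss per period arbitrarily small, so can Algorithm 1, and it does so at a polynomial rate. The next section shows that this rate cannot be improved.

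## 3. Solving maintenance problems with rolling-horizon

### 3.1. Model description

Let $K\ge3$ and $k=K-2$. An aircraft is either in the hangar, denoted by $H$, or in service with a certificate of grade $i\in\{0,\dots,k\}$. Each state is its own regime.

There are ordinary periods $a$, audits $x_1,\dots,x_k$ and replacements $r$. They may occur in any order, so $N=1$. We set $X_0=\{0,H\}$. Table 1 lists all feasible transitions.

| Period | Start state | End states | Cost |
|---|---|---|---|
| $a$ | $i$ | $i$ | $0$ |
| $a$ | $H$ | $H$ | $1$ |
| $x_j$ | $i\ge j$ | $i$ or $H$ | $0$ |
| $x_j$ | $i<j$ (failed audit) | $0$ or $H$ | $1$ |
| $x_j$ | $H$ | $j$ or $H$ | $0$ |
| $r$ | any | $0$ or $H$ | $0$ |

*Table 1. Transitions of the maintenance model.*

A certificate of grade $j$ is obtained by spending the whole interval before an audit $x_j$ in the hangar. Every state has a feasible continuation.

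Replacing each cost $y$ by $(1+y)/2$ makes all costs positive and only halves all losses. The ratio in (A5) is then $2$ on the window $a^\mu$, for every $\mu$. Hence (A5) yields no vanishing gap for this model.

### 3.2. Application of rolling-horizon

**Theorem 2.** *For every $K\ge3$, the maintenance model is plannable. For every $\mu$ and every algorithm with forecast $\mu$, there are arbitrarily long instances on which its cost is at least*
$$z^*+\frac{T}{64K\,\mu^{1/(K-1)}}.$$
*The lower bound also holds for the expected cost of randomized algorithms.*

*Proof.* The replacements divide an instance into *epochs*. Each epoch starts in $0$ or $H$, and $z^*$ is the sum of the optimal values of the epochs.

*Plannability.* Fix an integer $n\ge2$. Every choice in the model is between $H$ and some grade $i$. Consider the rule that chooses $H$ exactly when the next non-ordinary period is an audit $x_j$ with $j>i$, and at most $n^j$ ordinary periods come before it.

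Under this rule, each hangar stay raises the grade, and a stay that ends with grade $j$ costs at most $n^j$. Suppose an audit is failed with grade $i$. The cost since the previous failure, or since the start of the epoch, is then at most $1+n+\dots+n^i\le2n^i$. This audit is immediately preceded by more than $n^{i+1}$ ordinary periods. After the last failure, the cost is at most $2n^k$. An epoch of length $L$ therefore costs at most $2L/n+2n^k$.

With forecast $n^{k+1}+2$, we can solve all epochs shorter than $n^{k+1}$ optimally and apply the rule to the others. The total cost is at most $z^*+4T/n$. Hence the model is plannable.

*Lower bound.* Let $n$ be the least even integer with $n\ge\max\{4,\mu^{1/(k+1)}\}$. Then $n\le4\mu^{1/(k+1)}$. Let $W_0$ be empty, and define
$$W_j=\big(W_{j-1}\,a^{n^j}x_j\big)^n\qquad(j=1,\dots,k).$$
By induction, $|W_j|\le2jn^{j+1}$.

We claim that every solution of $W_j$ that starts in $\{0,H\}$ costs at least $n^j$. This is clear if it spends one of the $n$ displayed blocks $a^{n^j}$ in the hangar. Otherwise it never obtains a grade of $j$ or higher. It then fails every audit $x_j$, and every repetition starts in $\{0,H\}$. Each repetition costs at least $n^{j-1}$, by the failed audit if $j=1$ and by induction if $j>1$. This proves the claim.

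Now concatenate independent copies of
$$a^{n^k/2}\,x_k\,a^\mu\,V\,r,$$
where $V$ equals $W_k$ or $a^{|W_k|}$, each with probability $1/2$. The algorithm chooses the start state of a copy before it sees any part of the corresponding $V$.

- Suppose it chooses $H$. Then it pays at least $n^k/2$. If $V=a^{|W_k|}$, the optimum of the copy is at most $1$.
- Suppose it chooses $0$. Then it enters $V$ in $\{0,H\}$. If $V=W_k$, it pays at least $n^k$, while the optimum is at most $n^k/2$.

The loss on a copy is never negative, so its expectation is at least $n^k/8$. A copy has length at most $2(k+1)n^{k+1}$. The expected loss per period is therefore at least
$$\frac{1}{16(k+1)n}\ge\frac{1}{64K\mu^{1/(K-1)}}.$$
For any number of copies, some realization attains this bound. The argument also applies after averaging over the random choices of the algorithm. □

**Remark 2.** For $K\le2$, the rate $1/\mu$ in Theorem 1 is optimal as well. Take two states, regarded as one regime or as two, with a free start and all transitions feasible. In a free period, every transition costs $0$. In a waiting period, switching costs $1$ and staying costs $0$. A test of state $s$ costs $1$ if it starts in $s$, and $0$ otherwise.

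Viewed as a single regime, this model satisfies (S) with $e=0$, so it is plannable. Now repeat a free period, $\mu$ waiting periods and a test of a random state. The optimum is $0$, while an algorithm with forecast $\mu$ pays at least $1/2$ per repetition in expectation.

## 4. Rolling-horizon when near-optimality is impossible

If a model is not plannable, the natural target is the best guarantee that any sublinear forecast can achieve. We show that bounded forecasts approach it at a polynomial rate.

### 4.1. Replacing a sublinear forecast by a bounded one

Call an $(R,E)$-stretch $w'$ of $w$ *tight* if also
$$z_{w'}(i,j)\ge R\,(z_w(i,j)-E)\qquad\text{for all }i,j.$$
Lemma 2 gives such a bound for one start regime at a time. We now need it for all start regimes simultaneously.

**Lemma 3.** *For all $q,R\in\mathbb N$, every sequence $w$ that has a feasible solution has a tight $(R,E)$-stretch with $E=C(|w|/q+q^K)$.*

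*Proof.* The *rank* of $w$ is the largest $h$ for which there are sets of regimes $A_1\subset\dots\subset A_h$ with
$$\emptyset\ne A_1w\subsetneq\dots\subsetneq A_hw .$$
It lies between $1$ and $K$. Every contiguous part of $w$ has at least the same rank, because the images of these sets are nonempty and strictly nested at all intermediate times.

We show by downward induction on $h$ that sequences of rank at least $h$ have tight stretches with error $C(|w|/q+q^{K-h+1})$. For $h=K+1$ there is nothing to prove. In the induction step, we may assume that $w$ has rank exactly $h$. Put $\ell=q^{K-h+1}$, and write $w=v_1\cdots v_pv_*$ with *cells* $v_n$ of length $\ell$ and $|v_*|<\ell$.

*Step 1: Levels.* Choose $A_1,\dots,A_h$ as above. We may enlarge $A_h$ to the set of all regimes. The *level* of a reachable regime $j$ at time $t$ is the least $m$ with $j\in A_m\,w[0,t)$. All $h$ levels occur at every time, and the level never increases along a solution.

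A cell of rank $h$ has the following *mixing property*. If a regime $i$ of level $m$ at its start reaches some regime of level $m$ at its end, then it reaches all of them.

To see this, let $A'_1,\dots,A'_h$ be the images of the chosen sets at the start of the cell, and let $A'_0=\emptyset$. If the property failed, we could insert $A'_{m-1}\cup\{i\}$ into this chain. The resulting $h+1$ sets would have nonempty, strictly nested images, contradicting the rank of the cell.

*Step 2: Stretching the cells.* Put $\Lambda=|w|+\ell+1$. Let $U_0(i)$ be $\Lambda$ times the initial level of $i$, and define
$$U_n(j)=\min_i\{U_{n-1}(i)+z_{v_n}(i,j)\}. \tag{10}$$
Values on level $m$ lie in $[\Lambda m,\Lambda m+|w|]$. In particular, a minimizer in (10) has the same level as $j$.

The same ranges hold inside $v_n$ for the values $u_t$ started from $u_0=U_{n-1}$. Hence at least $h-1$ gaps exceed $\ell$ at every time, and at most $K-h$ do not.

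If $v_n$ has rank $h$, apply Lemma 2 with $d=K-h+1$. If it has larger rank, take a tight stretch from the induction hypothesis. In both cases, we obtain an $(R,\eta)$-stretch $v'_n$ with $\eta=C\ell/q$ and
$$z_{v'_n}(i,j)\ge R\,(U_n(j)-U_{n-1}(i)-\eta)\qquad\text{whenever }U_{n-1}(i)<\infty. \tag{11}$$
By (1), the sequence $w'=v'_1\cdots v'_pv_*$ is a stretch of $w$ with error $p(\eta+1)+\ell$.

*Step 3: Tightness.* Take an optimal solution of $w'$ from $i$ to $j$. Let $i_0,\dots,i_p$ be its regimes at the cell boundaries, and let $Rs_n$ be its cost on $v'_n$. Each transition $i_{n-1}\to i_n$ is also feasible in $v_n$. We construct a cheap route from $i_0$ to $i_p$ through the original cells.

The level changes in at most $h-1$ cells. We keep these transitions, at cost at most $\ell$ each. The other cells form at most $h$ runs of constant level.

Consider one run, ending at boundary $n_1$, and let $v_{n_0}$ be its first cell of rank $h$. The earlier cells of the run have tight stretches, so we keep their transitions at cost at most $s_n+\eta$ each. If there is no cell of rank $h$, this settles the run.

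Otherwise, follow minimizers in (10) backwards from $i_{n_1}$. We reach a regime $j'$ at boundary $n_0$ and a regime $i'$ at boundary $n_0-1$, both on the level of the run. By the mixing property, $i'$ also reaches $i_{n_0}$. Therefore
$$U_{n_0}(i_{n_0})\le U_{n_0-1}(i')+\ell\le U_{n_0}(j')+\ell .$$
By the same property, $i_{n_0-1}$ reaches $j'$, at cost at most $\ell$. We use this transition and then follow the minimizers. By (11), the cost is at most
$$\ell+U_{n_1}(i_{n_1})-U_{n_0}(j')\ \le\ 2\ell+U_{n_1}(i_{n_1})-U_{n_0}(i_{n_0})\ \le\ 2\ell+\sum_{n=n_0+1}^{n_1}(s_n+\eta).$$

Finally, join all pieces and $v_*$ using (1). This gives
$$z_w(i,j)\le z_{w'}(i,j)/R+p(\eta+1)+(3h+1)\ell .$$
Since $p\le|w|/\ell$ and $\ell\ge q$, the error is at most $C(|w|/q+\ell)$. The case $h=1$ proves the lemma. □

**Theorem 3.** *Assume (R1)–(R4). There is a computable $\mu_0$, depending only on $K$ and $N$, with the following property. Let $\gamma\ge1$ and $\rho,\beta\ge0$. Suppose that some algorithm with sublinear forecast has cost at most $\gamma z^*+\rho T+\beta$ on every feasible instance. Then, for every $\mu\ge\mu_0$, some algorithm with forecast $\mu$ has cost at most*
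$$\gamma z^*+\big(\rho+C\gamma\mu^{-1/(K+1)}\big)T$$
*on every feasible instance.*

*Proof.* Let $B$ be the given algorithm, with forecast $\nu$. Put $L=\lfloor\mu/2\rfloor$, and apply Lemma 3 with $q=\lfloor L^{1/(K+1)}\rfloor$. For every $R$ and every feasible sequence $w$ of length at most $L$, fix a tight $(R,E)$-stretch $w^{(R)}$, where $E=CL^{K/(K+1)}$. Choose $\mu_0$ so that $E\le L-1$ for all $\mu\ge\mu_0$. Then $|w^{(R)}|\ge R$ whenever $|w|=L$.

Instances with $T<L$ are solved optimally. Any other instance is cut into blocks $w_1,\dots,w_n$ of length $L$, the last possibly shorter. Then $n\le2T/L$.

Run $B$ on $w_1^{(R)}\cdots w_n^{(R)}$, and let $j_0^R,\dots,j_n^R$ be its regimes at the block boundaries. Fix one non-principal ultrafilter on $\mathbb N$ for all instances, and let $j_k$ be the limit of $j_k^R$ along it. The limit exists because there are finitely many regimes. Our algorithm starts in $j_0$ and solves block $k$ with end regime $j_k$.

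This needs only forecast $\mu$. At the start of block $k$, either the whole instance is known, or a full block $w_{k+1}$ is visible. In the second case,
$$|w_{k+1}^{(R)}|\ge R\ge\nu(kRL)$$
for all large $R$. Hence $j_0^R,\dots,j_k^R$ depend only on $w_1,\dots,w_{k+1}$ for these $R$, and so do their limits.

For a fixed instance, there are arbitrarily large $R$ with $j_k^R=j_k$ for all $k\le n$. In particular, the chosen transitions are feasible. By tightness, our cost is at most
$$\sum_{k=1}^n\big(z_{w_k}(j_{k-1},j_k)+1\big)\le\frac{\operatorname{cost}(B)}{R}+n(E+1).$$
The stretched instance has length at most $RT$ and optimal value at most $R(z^*+nE)+n$. Insert the guarantee of $B$ and let $R\to\infty$. Our cost is then at most
$$\gamma z^*+\rho T+n\big((\gamma+1)E+1\big),$$
and $n\le2T/L$ gives the claim. □

The ultrafilter makes this proof nonconstructive. For finite models, a suitable algorithm can nevertheless be computed.

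### 4.2. Computing the best possible guarantee

Call a model *finite* if it has finitely many states and period problems, and its finite values are given as rationals in $[\kappa,1]$ for some rational $\kappa>0$. Let $\gamma^*$ be the infimum of all $\gamma\ge1$ for which some algorithm with sublinear forecast has cost at most $\gamma z^*+\beta$ with a constant $\beta$. Put $\gamma^*=\infty$ if there is none. Since $\kappa T\le z^*\le T$, the model is plannable exactly if $\gamma^*=1$.

We use the following strengthening of a theorem of Krob (1994). It is Theorem 2 of Daviaud et al. (2017), with signs reversed. *Given a finite automaton with transition weights in $\{-1,0,1\}$, all of whose states are initial and final, it is undecidable whether every nonempty word has a run of total weight at most $0$.*

**Theorem 4.**

*(a) Given a finite model and a rational $\varepsilon>0$, one can decide whether $\gamma^*$ is finite. If it is, one can compute a number $\gamma\in[\gamma^*,\gamma^*+\varepsilon]$ and an algorithm with constant forecast whose cost is always at most $\gamma z^*$.*

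*(b) It is undecidable whether a finite model is plannable.*

*Proof.* (a) We first decide, for given $\mu$ and rational $\gamma$, whether forecast $\mu$ allows cost at most $\gamma z^*$ on all feasible instances. The argument is the one used for energy games by Degorre et al. (2010).

An adversary reveals periods and may end the instance. A position records the current state, the calendar node, the visible unplanned periods and a vector $y$. The entry $y(\vartheta)$ is $\gamma$ times the least cost of reaching state $\vartheta$ at the end of the revealed periods, minus the cost paid so far.

The planner has lost if an entry is negative, because the instance may end there. Otherwise, after scaling by a common denominator, the entries lie in $\mathbb N_0\cup\{\infty\}$. Increasing $y$ can only help the planner.

We may therefore stop a play and declare it won as soon as an earlier position recurs with a vector that is componentwise at least as large. The planner can then continue as from the earlier position. By the lemmas of Dickson and König, the truncated game tree is finite. Solving it decides the question and yields an algorithm if one exists.

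If $\gamma^*$ is finite, the ratio $1/\kappa$ is attained, since every feasible solution costs at most $T\le z^*/\kappa$. Choose $\mu\ge\mu_0$ with $C\kappa^{-2}\mu^{-1/(K+1)}\le\varepsilon/3$. By Theorem 3, forecast $\mu$ then attains the ratio $\gamma^*+2\varepsilon/3$. Test $\gamma=1,\,1+\varepsilon/3,\,1+2\varepsilon/3,\dots$ up to $1/\kappa+\varepsilon$, and return the first success. If there is none, then $\gamma^*=\infty$.

(b) Take an automaton as in the cited theorem. Add a letter $\sigma_0$ that keeps every state and has weight $-1$. This does not change the answer. Replace each weight $y$ by the cost $(1+y)/2$, and call the result $\mathcal A_1$. Let $\mathcal A_2$ have one state and cost $1/2$ for every letter.

We build a model with $N=1$ and two components, between which there are no transitions. Component $m$ consists of $\mathcal A_m$ and a separate copy of the maintenance model with $K=3$. The periods are as follows.

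- A letter acts on the automata as given, and on the maintenance states as $x_1$.
- The period $a$ keeps automaton states at cost $0$, and acts on the maintenance states as before.
- The period $r$ leads at cost $0$ from any state to any automaton state of the same component, or to its states $0$ and $H$.

The possible end states of $r$ form $X_0$.

Suppose that every nonempty word $v$ has a run in $\mathcal A_1$ of cost at most $|v|/2$. Then component 1 is at least as cheap as component 2 in every epoch. Stay in component 1, solve short epochs optimally and use the maintenance rule in long epochs. As in Theorem 2, this shows that the model is plannable.

Otherwise, let $v$ be a word without such a run. Insert $a^{|v|}$ before each of its letters to obtain $\hat v$. In the maintenance states, the epoch $\hat v$ costs at least $|v|$, because either a whole block is spent in the hangar or all audits fail. Hence $\hat v$ is strictly cheaper in component 2. In contrast, the epoch $a\sigma_0$ costs $0$ in component 1 and $1/2$ in component 2.

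An algorithm with forecast $\nu$ chooses the same component on
$$a^{\nu(0)}r(\hat v\,r)^n\qquad\text{and}\qquad a^{\nu(0)}r(a\sigma_0r)^n .$$
On one of these families, it loses at least $n/2$. The loss per period thus stays above a positive constant independent of the algorithm as $n\to\infty$, so the model is not plannable.

Finally, replacing each cost $y$ by $(1+y)/2$ makes the costs positive without affecting plannability. □

## 5. Conclusion, Outlook

For models with finitely many regimes, bounded period costs and finitely many calendar nodes, condition (S) with a sublinear error describes exactly when a sublinear forecast permits near-optimal planning. In that case, a rolling horizon with safeguarded end states attains the optimal worst-case rate. Irreversibility affects the exponent: a forecast of order $1/\varepsilon$ suffices for one or two regimes, and each further regime can cost another factor $1/\varepsilon$.

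Two questions remain open. For models that are not necessarily plannable, Theorems 2 and 3 place the worst-case exponent between $K-1$ and $K+1$, and we have not determined it exactly. Furthermore, our constants and the buffer length grow quickly with $K$. It would be useful to find small tables and short buffers for structured problems such as lot-sizing with capacity investments or tail assignment with several maintenance levels.
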